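# Deterministic Nash Equilibrium Tracking with One Correction Step: The Optimal Error Is Linear in the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately $N$ players with scalar strategies can track the Nash equilibrium of a time-varying game when each player evaluates one partial gradient per sampling period $h$. The game is $\mu$-strongly monotone, each partial gradient is $\theta$-Lipschitz, and the equilibrium has bounded speed and acceleration at most $c_2$. With $\kappa=\theta/\mu$, the error bound of Chen, Ma, Yi and Hong for this setting is at least $\kappa^4N^4c_2h^2$. For $\kappa\ge40$ and small $h$, we prove that every deterministic algorithm, on every graph, has worst-case error $\Omega(\kappa N^2c_2h^2)$. We then give a cutting-plane algorithm with error $O(\kappa N^2D^2c_2h^2)$ on graphs of diameter $D$, without limiting local computation. The optimal order is thus determined for bounded diameter, and it is linear in $\kappa$ on every fixed connected graph. Both bounds extend to every order of smoothness. Finally, a two-player example shows that linear algorithms cannot improve on the factor $\kappa^4$.

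## 1 Introduction

Noncooperative games model many networked systems in which each agent minimizes a private cost. When the costs drift, the Nash equilibrium (NE) becomes a trajectory, and the players must follow it with the little information they can collect in one sampling period.

Prediction-correction methods address this task by exploiting the smoothness of the trajectory. In centralized optimization they reach errors of order $h^2$ (Simonetto et al., 2016) and $h^p$ (Bastianello et al., 2023; Kamijima et al., 2025). For games, Chen et al. (2022) proposed a distributed prediction-correction algorithm (DPCA) that reaches order $h^2$ with a single correction step. Their setting has three distinctive features. Strategies are scalar, Lipschitz constants are imposed player by player, and only the NE is required to be smooth in time. Their error constant is at least $\kappa^4N^4c_2$ (see Remark 2), and it is natural to ask how much of this is necessary.

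The lower bounds we know do not answer this question. The closest is due to Madden et al. (2021). It concerns minimizers of bounded speed and gradient-span methods in infinite dimension. Hadiji et al. (2024) show that their analysis of contractive algorithms is tight. Van Scoy and Bianchin (2025) bound the convergence rate of linear methods with a known signal model, and the lower bounds of Khodadadian (2026) come from observation noise. In the present setting, observations are exact and the players query $N$ different points of $\mathbb R^N$ at every instant. The usual device of hiding the solution in a direction orthogonal to all queries is therefore unavailable.

Our aim is to find the best error achievable with one correction step. We consider $N\ge2$ players and deterministic algorithms. For two bounded derivatives and small $h$, the contributions are as follows.

1) For $\kappa\ge40$, every algorithm has error $\Omega(\kappa N^2c_2h^2)$ on some game (Theorem 1). This holds on every graph, with unlimited memory, computation and message length.

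2) A cutting-plane algorithm has error $O(\kappa N^2D^2c_2h^2)$ on every connected graph of diameter $D$ (Theorem 2). For bounded $D$ the two bounds match, without logarithmic factors. We make no claim about running time.

3) For $\kappa\ge2$, every algorithm that is linear in the observed gradients has error $\Omega(\kappa^4c_2h^2)$ (Theorem 3). This covers the DPCA with any lag, weights and stepsizes.

Section 2 states the model, and Section 3 describes the algorithm. Section 4 proves the lower and upper bounds, Section 5 treats linear algorithms, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbb B$ is the closed unit ball. The $j$th entry of $v$ is $v_j$ or $[v]_j$, and $v_{\mathcal I}$ is the subvector indexed by $\mathcal I$. The letters $c,C$ denote positive constants that depend only on the smoothness order $p$ and may change from line to line.

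## 2 Problem Formulation

The players $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a connected undirected graph of diameter $D$. Player $i$ controls $x_i\in\mathbb R$ and has cost $J_i^t(x)$. The pseudogradient $F^t$ has entries $F_i^t=\partial J_i^t/\partial x_i$, and the NE $x^*(t)$ is its zero. Fix an integer $p\ge1$ and positive constants $c_1,\dots,c_p$ and $\mu\le\theta$.

**Assumption 1.** The trajectory $x^*$ is of class $C^p$ on $[0,\infty)$, and its $l$th derivative has norm at most $c_l$ for $1\le l\le p$.

**Assumption 2.** For all $t\ge0$ and $x,y\in\mathbb R^N$:

i) $\langle F^t(x)-F^t(y),x-y\rangle\ge\mu\|x-y\|^2$;

ii) $|F_i^t(x)-F_i^t(y)|\le\theta\|x-y\|$ for every $i$.

**Remark 1.** For $p=2$ these are the assumptions of Chen et al. (2022), up to a factor $\sqrt2$ in $\theta$. We read their Assumption 2-iii) as a condition on $\nabla_iJ_i^t$, which is how their Lemma 1 uses it. Every map satisfying Assumption 2 is the pseudogradient of a game, namely $J_i^t(x)=\int_0^{x_i}F_i^t(s,x_{-i})\,ds$.

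A *single-correction algorithm* operates at the instants $t_k=kh$. At $t_k$, each player $i$

1. chooses a query $y_k^i\in\mathbb R^N$ and observes the response $F_i^{t_k}(y_k^i)$;
2. exchanges one message with each neighbor;
3. outputs an estimate $x_k^i\in\mathbb R^N$ of the NE.

All choices are arbitrary deterministic functions of what the player has seen. The graph, $h$ and the constants in the assumptions are known. The tracking error and its asymptotic worst case are

$$
e_k=\Big(\frac1N\sum_{i}\|x_k^i-x^*(t_k)\|^2\Big)^{1/2},\qquad
\mathcal E=\sup_{r>0}\ \limsup_{k\to\infty}\ \sup_{\|x^*(0)\|\le r}e_k ,
$$

where the inner supremum is over games satisfying Assumptions 1 and 2. We write

$$
\kappa=\theta/\mu,\qquad \Lambda=\sqrt N\kappa,\qquad \omega(s)=\min_{1\le l\le p}c_ls^l .
$$

Note that $\omega(\epsilon s)\ge\epsilon^p\omega(s)$ for $0<\epsilon\le1$.

**Remark 2.** The DPCA with one correction step is such an algorithm. The contraction factor $\rho$ in Lemma 3 of Chen et al. (2022), for stepsize $\varepsilon$, satisfies
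$$1-\rho^2\le2(\varepsilon\mu/N-\varepsilon^2\theta^2)\le1/(2N^2\kappa^2).$$
Their Theorem 1 requires a lag $q>2\rho/(1-\rho)$, and its asymptotic bound on $e_k$ is

$$
\frac{q(q+1)\rho\,c_2h^2}{2q-2\rho(q+2)}\ \ge\ \frac{\rho^2c_2h^2}{(1-\rho)^2}\ \ge\ \kappa^4N^4c_2h^2 .
$$

The next lemma describes what the players learn when they all query the same point.

**Lemma 1.** *Under Assumption 2, let $u$ be a unit vector with $F^t(y)=\|F^t(y)\|u$. Then $\|y-x^*(t)\|\le\Lambda\langle u,y-x^*(t)\rangle$.*

This follows from $\langle F^t(y),y-x^*\rangle\ge\mu\|y-x^*\|^2$ and $\|F^t(y)\|\le\sqrt N\theta\|y-x^*\|$.

## 3 Algorithm Design

The algorithm works in *stages* of duration $H=Dh$. At time $jH$ all players query the same point. They spend the $D$ communication rounds of stage $j$ flooding the responses, with at most $N$ real numbers per message. Every player can then perform the same computation.

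Let $m$ attain the minimum in $\omega(NH)$, and put

$$
b=c_mH^m,\quad d=mN,\quad M=20d,\quad \eta=(10M)^{-1/2},\quad \gamma=M^{m-1}b/\eta .
$$

With $\Delta x(t)=x(t+H)-x(t)$, define the *state* of a trajectory $x$ at stage $j$ by

$$
X_j(x)=\gamma^{-1}\big[M^l\Delta^lx(jH)\big]_{l=0}^{m-1}\in\mathbb R^d .
$$

Let $Z$ be the upward shift of the $m$ blocks, and let $A=I+Z/M$. Assumption 1 gives $\|\Delta^mx\|\le b$, so

$$
X_{j+1}(x)\in AX_j(x)+\eta\mathbb B. \tag{1}
$$

For a nonempty compact convex set $K\subset\mathbb R^d$, define

$$
f_K(s)=e^{-\operatorname{dist}(s,K)^2/2},\qquad W(K)=\int_{\mathbb R^d}f_K(s)\,ds .
$$

Up to scaling, $W$ is the Wills functional (Hadwiger, 1975).

---

**Algorithm 1** Cutting-Plane Prediction-Correction

**Initialization:** In stage $0$, output $0$ and flood $g_0=F^0(0)$. Let $\mathcal C_1$ be the set of trajectories $x$ that satisfy Assumption 1 and $\|x(0)\|\le\|g_0\|/\mu$. Set $K_1=\emptyset$.

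**For** stages $j=1,2,\dots$ **do**

1. Select $\hat x\in\mathcal C_j$ by a fixed common rule. Output $\hat x(t_k)$ for $jH\le t_k<(j+1)H$.
2. If $K_j=\emptyset$, start a new *epoch* and reset $K_j$ to the closure of $X_j(\mathcal C_j)$.
3. Let $\bar s_j$ be the centroid of $f_{K_j}$, and let $y_j$ be $\gamma$ times its first block.
4. Evaluate and flood $g_j=F^{jH}(y_j)$. Set $u_j=g_j/\|g_j\|$, or a fixed unit vector if $g_j=0$.
5. Update
$$
\begin{aligned}
\mathcal C_{j+1}&=\{x\in\mathcal C_j:\ \|y_j-x(jH)\|\le\Lambda\langle u_j,y_j-x(jH)\rangle\},\\
K_j'&=\{s\in K_j:\ \langle (u_j,0),\bar s_j-s\rangle\ge3\},\\
K_{j+1}&=AK_j'+\eta\mathbb B .
\end{aligned}
$$

**end for**

---

Each $\mathcal C_j$ is convex and, by Lemma 1, contains $x^*$. The set $X_j(\mathcal C_j)$ is bounded, so all steps are well defined.

**The prediction step.** The set $K_j$ is propagated through (1), as in set-membership estimation (Schweppe, 1968). The query is a centroid, as in the center-of-gravity method (Levin, 1965; Newman, 1965). The idea of enlarging the set before measuring it comes from contextual search (Liu et al., 2021; Gollapudi et al., 2021), where a ball is added. We use a Gaussian profile because it makes a cut of constant depth effective in every dimension.

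**The correction step.** The cut defining $K_j'$ is deliberately too deep and may discard the true state. This can happen only when the query is close to the NE. An empty set therefore certifies that some query of the epoch was accurate. Certificates of this kind are known for static problems (Nemirovski et al., 2010; Loginov et al., 2026).

## 4 Main Result

We prove the lower bound from Lemmas 2 and 3, and then the upper bound from Lemmas 4 and 5. The four lemmas are proved in the Appendix.

**The lower bound.** We use two disjoint groups of players $\mathcal I$ and $\mathcal J$, with $|\mathcal J|=n$ and $|\mathcal I|\ge n/4$. The NE of group $\mathcal J$ moves so that the queries of group $\mathcal I$ always miss it by a margin $\delta$. This margin conceals a constant displacement of order $\kappa\delta$ in group $\mathcal I$.

Let $\phi\in\mathbb R^{\mathcal I}$ be the unit vector with equal positive entries. Given $R>0$, put $\alpha(x)=\langle\phi,x_{\mathcal I}\rangle$, and let $\chi(x)$ be the projection of $\alpha(x)$ onto $[-R,R]$. Call $w\in\mathbb R^n$ *flat* if $\|w\|^2=n$ and $\|w\|_\infty\le100$. Call $Q\in\mathbb R^{n\times n}$ *admissible* if its rows have norm at most $9$ and $\langle Qv,v\rangle\ge\|v\|^2/2$ for all $v$.

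**Lemma 2.** *Let $\kappa\ge40$, let $w$ be flat, let $Q$ be admissible, and let $\xi\in\mathbb R^n$. Given queries $y^1,\dots,y^N$, put $r^i=y^i_{\mathcal J}-\xi$. Suppose that $\langle w,r^i\rangle=\delta$ for all $i\in\mathcal I$ and that $0<R\le\kappa\delta/1200$. Define*

$$
\lambda=2\mu R/\delta,\qquad s=\big[\lambda w_j\chi(y^j)/R\big]_{j\in\mathcal J}. \tag{2}
$$

*Then there are maps $F^+$ and $F^-$ that satisfy Assumption 2, have zeros $(x_{\mathcal I},x_{\mathcal J},x_{\rm rest})=(\pm R\phi,\xi,0)$, and give the same responses:*

$$
F_i^\pm(y^i)=
\begin{cases}
2\mu y_i^i+\phi_i\big[\langle s,r^i\rangle+\lambda\sqrt n\,(\alpha(y^i)-\chi(y^i))\big],& i\in\mathcal I,\\[2pt]
2\mu[Qr^i]_i+\frac{\lambda}{\sqrt n}w_i\langle w,r^i\rangle-s_i\alpha(y^i)+\lambda Rw_i,& i\in\mathcal J,\\[2pt]
\mu y_i^i,&\text{otherwise.}
\end{cases} \tag{3}
$$

A smooth trajectory must begin each evasive move long before the query it evades. The next lemma shows that about $n$ such moves can be under way without affecting the responses.

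Fix an even $C^\infty$ function $\psi$, nonincreasing on $[0,\infty)$, with $\psi(0)=1$ and $\psi=0$ outside $(-1,1)$. Let $\Psi=\max_{1\le l\le p}\sup|\psi^{(l)}|$ and $n_0=400^4$. For an integer $T\ge1$ and a sequence of vectors $(w_k)$, write

$$
S=\sum_{l=1}^T\psi(l/T)^2,\qquad z_k=\sum_{l=1}^T\psi(l/T)\,w_{k+l}.
$$

**Lemma 3.** *Let $n\ge n_0$, $T=\lfloor n/n_0\rfloor$ and $a>0$. At each step $k\ge0$, let a set $P_k\subset\mathbb R^n$ of at most $n/4+T$ vectors and vectors $q_k^j\in\mathbb R^n$, $j\in\mathcal J$, be announced. They may depend on $w_0,\dots,w_{k-1}$. One can answer with a flat vector $w_k\perp P_k$ so that the resulting sequence has the following properties.*

*i) $w_k\perp w_l$ whenever $0<|k-l|\le2T$.*

*ii) For each $k$ there is an admissible $Q_k$ such that*
$$[Q_k(q_k^j+aw_k+az_k)]_j=[q_k^j+a(1+S)w_k]_j\quad\text{for all }j\in\mathcal J.$$

**Theorem 1.** *Let $N\ge2$ and $\kappa\ge40$. For every deterministic single-correction algorithm, on any graph, there is a game satisfying Assumptions 1 and 2 on which*

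$$
\limsup_{k\to\infty}e_k\ \ge\ c\,\kappa\,\omega(Nh).
$$

**Proof.** We construct a resisting oracle (Nemirovski & Yudin, 1983). There are two cases.

- *Large $N$:* if $4\lfloor N/5\rfloor\ge n_0$, take $n=4\lfloor N/5\rfloor$, $|\mathcal I|=n/4$ and $T=\lfloor n/n_0\rfloor$.
- *Small $N$:* otherwise take $\mathcal I=\{1\}$, $\mathcal J=\{2\}$ and $n=T=1$. Then $S=0$ and $z_k=0$.

In both cases $T\ge N/(4n_0)$. Set

$$
a=\frac{\omega(Th)}{2\Psi n},\qquad R=\frac{\kappa an}{1200}\ \ge\ c\,\kappa\,\omega(Nh).
$$

*The responses.* The queries at $t_k$ are determined by the earlier responses. Define

$$
q_k^i=[y_k^i]_{\mathcal J}+a\sum_{0\le l<k}\psi\Big(\frac{k-l}T\Big)w_l .
$$

For small $N$, choose $w_k=\pm1$ with $w_kq_k^1\ge0$. For large $N$, choose $w_k$ by Lemma 3, with

$$
P_k=\{q_k^i:i\in\mathcal I\}\cup\{s_l:\max(0,k-T)\le l<k\}.
$$

In both cases $\delta_k=\langle w_k,q_k^i\rangle+an$ is the same for all $i\in\mathcal I$, and $\delta_k\ge an$. Define $\lambda_k$ and the vector $s_k$ by (2). Answer the queries by (3), replacing the three quantities that involve $r^i$ by the right-hand sides of

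$$
\begin{aligned}
\langle s_k,r^i\rangle&=\langle s_k,q_k^i+aw_k\rangle,\\
\langle w_k,r^i\rangle&=\langle w_k,q_k^i+aw_k\rangle,\\
[Qr^i]_i&=[q_k^i+a(1+S)w_k]_i\qquad(i\in\mathcal J).
\end{aligned}\tag{4}
$$

These right-hand sides are known at step $k$. We have thus defined an infinite run of the algorithm.

*The trajectories.* Now put

$$
\xi(t)=-a\sum_{k\ge0}\psi\Big(\frac{t-t_k}{Th}\Big)w_k,\qquad x^{\pm}(t)=(\pm R\phi,\ \xi(t),\ 0).
$$

At any $t$, at most $2T$ terms of the sum are active, and for large $N$ they are orthogonal. Hence $\|\xi^{(l)}\|$ is at most $a\Psi\sqrt{2Tn}/(Th)^l$ for large $N$, and at most $2a\Psi/h^l$ for small $N$. Both bounds are at most $c_l$, so $x^+$ and $x^-$ satisfy Assumption 1.

*The games.* At $t_k$ we have
$$r^i=[y_k^i]_{\mathcal J}-\xi(t_k)=q_k^i+aw_k+az_k.$$
The vector $z_k$ is orthogonal to both $w_k$ and $s_k$, so the first two identities in (4) are true. The third is true with $Q=Q_k$ for large $N$ and $Q=1$ for small $N$. In particular $\langle w_k,r^i\rangle=\delta_k$ for $i\in\mathcal I$.

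Lemma 2 now gives maps $F^{\pm,k}$ that vanish at $x^\pm(t_k)$ and produce exactly the responses given at step $k$. Define two games by

$$
F^{\pm,t}(x)=F^{\pm,k}\big(x-x^\pm(t)+x^\pm(t_k)\big),\qquad t_k\le t<t_{k+1}.
$$

They satisfy Assumptions 1 and 2. By induction on $k$, the algorithm has the same run on both. Their equilibria are always $2R$ apart, so the two tracking errors sum to at least $2R$ at every $k$. One of them has upper limit at least $R$. ∎

**Remark 3.** The last step applies equally to the error of the played profile $\big([x_k^i]_i\big)_{i\in\mathcal V}$. The hard games use the freedom, left by the assumptions, to change the coupling between players at every sample. We have not optimized $n_0$, so the constant $c$ is very small.

**The upper bound.** The following lemma controls $W$ under prediction and under correction.

**Lemma 4.** *Let $K\subset\mathbb R^d$ be nonempty, compact and convex.*

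*i) If $\det G=1$, $\varrho\ge0$ and $\epsilon>0$, then*
$$W(GK+\varrho\mathbb B)\le e^{\varrho^2/(2\epsilon)}(1+\epsilon)^{d/2}\|G^{-1}\|^d\,W(K).$$

*ii) Let $\bar s$ be the centroid of $f_K$ and let $\|u\|=1$. If $K'=\{s\in K:\langle u,\bar s-s\rangle\ge3\}$ is nonempty, then $W(K')\le0.64\,W(K)$.*

**Lemma 5.** *An epoch whose initial set has diameter at most $\varrho$, where $\varrho>0$, lasts at most $1+2d\,(1+\ln(1+\varrho^2/d))$ stages. If $j$ is any stage after the epoch and $x,x'\in\mathcal C_j$, then some stage $i$ of the epoch satisfies $\|x(iH)-x'(iH)\|\le6\Lambda\gamma$.*

**Theorem 2.** *Under Assumptions 1 and 2, on every connected graph of diameter $D$, Algorithm 1 satisfies*

$$
\mathcal E\le C\,\kappa\,\omega(NDh).
$$

**Proof.** Let $T\ge M$ be an integer. Call a stage $j>3mT$ *$T$-good* if every epoch that meets $[j-3mT,j)$ lasts at most $T$ stages.

*Good stages are accurate.* Let $j$ be $T$-good, let $x,x'\in\mathcal C_j$, and put $v(s)=x(sH)-x'(sH)$. Then $\|v^{(m)}\|\le2b$. Each of the windows
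$$[\,j-(3l+2)T,\ j-3lT\,),\qquad 0\le l<m,$$
contains a whole epoch. By Lemma 5, $\|v\|\le6\Lambda\gamma$ at $m$ points of $[j-3mT,j)$ that are at least $T$ apart.

The Taylor polynomial of $v$ of degree $m-1$ at $j$ is therefore bounded by $C(\Lambda\gamma+bT^m)$ at these points. Lagrange's interpolation formula bounds its derivatives. Adding the Taylor remainder gives

$$
\|v^{(l)}(s)\|\le CT^{-l}(\Lambda\gamma+bT^m),\qquad 0\le l<m,\quad j\le s\le j+T. \tag{5}
$$

*Epochs that start at good stages are short.* Since $T\ge M\ge m$, (5) implies

$$
\operatorname{diam}X_j(\mathcal C_j)\le C(\Lambda+bT^m/\gamma)\le C\sqrt N\big(\kappa+(T/N)^m\big).
$$

By Lemma 5, an epoch starting at a $T$-good stage lasts at most $CN(1+\ln\kappa+\ln(T/N))$ stages. There is an integer $T_*$ with $M\le T_*\le CN(1+\ln\kappa)$ such that this length is at most $T/2$ for every $T\ge T_*$.

*All late stages are $T_*$-good.* Suppose $\|x^*(0)\|\le r$. Every $x\in\mathcal C_1$ has $\|x(t)\|\le\Lambda r+c_1t$. So an epoch starting at stage $j$ lasts at most $C_r\ln(1+j)$ stages, where $C_r$ depends on $r$ and the known parameters but not on the game.

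Choose $T=2^iT_*$ with $C_r\ln(1+3mT)\le T$. Epochs starting by stage $3mT$ last at most $T$ stages. By induction, each later epoch starts at a $T$-good stage and lasts at most $T/2$ stages. If $i\ge1$, all sufficiently late stages are therefore $T/2$-good. After $i$ such halvings, all stages beyond an index independent of the game are $T_*$-good.

Finally, apply (5) with $l=0$ and $T=T_*$ to $\hat x$ and $x^*$. Since $\gamma\le CN^{m-1/2}b$, for all large $k$ we get

$$
e_k\le C(\Lambda\gamma+bT_*^m)\le CN^mb\,\big(\kappa+(1+\ln\kappa)^m\big)\le C\kappa\,\omega(NH).\qquad∎
$$

Combining the two theorems in the setting of Chen et al. (2022) gives the following.

**Corollary 1.** *Let $p=2$, $N\ge2$, $\kappa\ge40$ and $Nh\le c_1/c_2$. The infimum of $\mathcal E$ over deterministic single-correction algorithms satisfies*

$$
c\,\kappa N^2c_2h^2\ \le\ \inf\mathcal E\ \le\ C\,\kappa N^2D^2c_2h^2
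$$

*with absolute constants $c$ and $C$.*

**Remark 4.** Theorem 1 fails for two correction steps. On a complete graph, let $L=\sqrt N\theta$ and use the extragradient pair $g=F^t(y)$, $g'=F^t(y')$ with $y'=y-g/(2L)$. Then $\|g'-g\|\le\|g\|/2$, and so
$$\langle g',y-x^*\rangle\ge\mu\|y'-x^*\|^2+\|g\|^2/(4L).$$
It follows that $\|g'\|\,\|y-x^*\|\le5\sqrt{L/\mu}\,\langle g',y-x^*\rangle$. If the cuts use $g'$, the proof of Theorem 2 applies with $5\sqrt\kappa$ in place of $\kappa$.

## 5 Example

Call a single-correction algorithm *linear* if all its queries and outputs are affine functions of the responses observed so far. The coefficients may vary with time. The DPCA with one correction step is linear for every choice of parameters. A quadratic game with two active players separates all linear algorithms from Algorithm 1.

**Theorem 3.** *Let $N\ge2$ and $\kappa\ge2$. Every linear single-correction algorithm, on any graph, has $\mathcal E\ge c\,\omega(\kappa^2h)$.*

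**Proof.** Put $\beta=\sqrt{\theta^2-\mu^2}$ and $T=\lfloor\beta^2/(2\mu^2)\rfloor\ge\kappa^2/6$. Fix an integer $K\ge T$, and let

$$
a=\frac{\omega(Th)}{\sqrt2\,\Psi},\qquad f(t)=a\,\psi\Big(\frac{t-t_K}{Th}\Big),\qquad f_k=f(t_k).
$$

Let $\zeta_1,\zeta_2,\sigma_0,\sigma_1,\dots$ be independent uniform signs, and write $\zeta=(\zeta_1,\zeta_2)$. Take $x^*(t)=f(t)(\zeta_1,\zeta_2,0,\dots,0)$. For $t_k\le t<t_{k+1}$, take

$$
\begin{aligned}
F_1^t(x)&=\mu(x_1-x_1^*)+\beta\sigma_k(x_2-x_2^*),\\
F_2^t(x)&=\mu(x_2-x_2^*)-\beta\sigma_k(x_1-x_1^*),
\end{aligned}
$$

and $F_i^t(x)=\mu x_i$ for $i>2$. Every realization satisfies Assumptions 1 and 2 and has $x^*(0)=0$.

Subtracting the response of player $i$ from $\mu[y_k^i]_i$, for $i=1,2$, gives the observation

$$
o_k=\mu f_k\zeta+\sigma_k\nu_k,\qquad
\nu_k=\beta\big(f_k\zeta_2-[y_k^1]_2,\ [y_k^2]_1-f_k\zeta_1\big).
$$

Let $\mathcal L_k$ be the space of scalar affine functions of $o_0,\dots,o_{k-1}$. By linearity, the entries of the queries at $t_k$ lie in $\mathcal L_k$, and those of the outputs lie in $\mathcal L_{k+1}$. We claim that for $k\le K+1$,

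$$
\mathbb E(\langle u,\zeta\rangle-Y)^2\ge\|u\|^2/2\qquad\text{for all }u\in\mathbb R^2,\ Y\in\mathcal L_k. \tag{6}
$$

Assume (6) for all indices $l<k$. It gives $\mathbb E\langle v,\nu_l\rangle^2\ge\beta^2f_l^2\|v\|^2/2$ for every $v\in\mathbb R^2$. Write $Y=Y_0+\sum_{l<k}\langle v_l,o_l\rangle$ with $Y_0$ constant, and put $\bar v=\mu\sum_{l<k}f_lv_l$. The variables $\sigma_l\langle v_l,\nu_l\rangle$ are orthogonal to one another and to all functions of $\zeta$. At most $T$ of the $f_l$ with $l\le K$ are nonzero. Hence, by the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\mathbb E(\langle u,\zeta\rangle-Y)^2
&\ge\|u-\bar v\|^2+\frac{\beta^2}2\sum_{l<k}f_l^2\|v_l\|^2\\
&\ge\|u-\bar v\|^2+\frac{\beta^2}{2\mu^2T}\|\bar v\|^2\ \ge\ \frac{\|u\|^2}2 .
\end{aligned}
$$

This proves (6). Taking $k=K+1$ gives $\mathbb E\,e_K^2\ge a^2$. So for each $K\ge T$, some realization has $e_K\ge a\ge c\,\omega(\kappa^2h)$. ∎

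On a fixed graph, with $p=2$ and $\kappa^2h\le c_1/c_2$, linear algorithms thus have error $\Omega(\kappa^4c_2h^2)$, while Algorithm 1 has error $O(\kappa c_2h^2)$.

## 6 Conclusion

For $\kappa\ge40$, the optimal error of deterministic NE tracking with one correction step lies between $c\kappa\,\omega(Nh)$ and $C\kappa\,\omega(NDh)$. With two bounded derivatives, small $h$ and bounded diameter, it is of order $\kappa N^2c_2h^2$. The order $h^2$ of the DPCA is therefore optimal. Its factor $\kappa^4$ is unavoidable for linear algorithms, and nonlinear algorithms reduce it to $\kappa$ but no further.

Three questions remain open: the correct dependence on the diameter, the power of randomization against a game fixed in advance, and an efficient implementation of Algorithm 1.

## 7 Appendix

### 7.1 Proof of Lemma 2

Note that $\lambda\le\theta/600$ and $|s_j|\le\lambda|w_j|$. For $\sigma=\pm1$, write $r=x_{\mathcal J}-\xi$, $\alpha=\alpha(x)$ and $\chi=\chi(x)$. Define

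$$
\begin{aligned}
F_{\mathcal I}^\sigma(x)&=2\mu(x_{\mathcal I}-\sigma R\phi)+\big[\langle s+\sigma\lambda w,r\rangle+\lambda\sqrt n\,(\alpha-\chi)\big]\phi,\\
F_{\mathcal J}^\sigma(x)&=2\mu Qr+\tfrac{\lambda}{\sqrt n}\langle w,r\rangle w-(\alpha-\sigma R)s-\sigma\lambda(\chi-\sigma R)w,
\end{aligned}
$$

and $F_i^\sigma(x)=\mu x_i$ for the remaining players. This map vanishes at $(\sigma R\phi,\xi,0)$.

*Responses.* For $i\in\mathcal I$, the coefficient of $\sigma$ in $F_i^\sigma(y^i)$ is $\phi_i(\lambda\delta-2\mu R)=0$. For $i\in\mathcal J$, it is $Rs_i-\lambda w_i\chi(y^i)=0$. The remaining terms are those in (3).

*Lipschitz constants.* The functions $\alpha$, $\chi$ and $\alpha-\chi$ are $1$-Lipschitz, and $\phi_i\le2/\sqrt n$. So $F_i^\sigma$ has Lipschitz constant at most $2\mu+6\lambda$ for $i\in\mathcal I$, and at most $18\mu+300\lambda$ for $i\in\mathcal J$. Both are at most $\theta$.

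*Monotonicity.* Let $\Delta$ here denote the difference between values at two points, and put $U=\Delta(\alpha-\chi)$ and $V=\langle w,\Delta x_{\mathcal J}\rangle$. Since $\alpha-\chi$ is a nondecreasing $1$-Lipschitz function of $\alpha$, we have $U\Delta\alpha\ge U^2$. In $\langle\Delta F^\sigma,\Delta x\rangle$ the terms containing $s$ cancel, and the terms containing $\sigma$ sum to $\sigma\lambda UV$. Therefore

$$
\langle\Delta F^\sigma,\Delta x\rangle\ge\mu\|\Delta x\|^2+\lambda\Big(\sqrt n\,U^2+\sigma UV+\frac{V^2}{\sqrt n}\Big)\ge\mu\|\Delta x\|^2.\qquad∎
$$

### 7.2 Proof of Lemma 3

We find $w_k$ by a Gaussian measure argument from vector balancing (Gluskin, 1989; Giannopoulos, 1997). It uses the Gaussian correlation inequality (Royen, 2014): for a centered Gaussian measure and finitely many closed convex sets symmetric about the origin, the measure of the intersection is at least the product of the measures.

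Let $v_k^j=q_k^j/\|q_k^j\|$, or $0$ if $q_k^j=0$. Define the norm

$$
|w|_k=\Big(\sum_{j}w_j^4+\sum_j\langle v_k^j,w\rangle^4\Big)^{1/4}.
$$

The function $\Phi_k=|\cdot|_k^2$ is $C^1$. Away from the origin, its second derivative in a direction $w$ is at most $6|w|_k^2$, by the Cauchy–Schwarz inequality. Hence

$$
\Phi_k(z+w)\le\Phi_k(z)+\langle\nabla\Phi_k(z),w\rangle+3|w|_k^2. \tag{7}
$$

*Choice of $w_k$.* Divide the steps into consecutive blocks of length $T$. At step $k$, consider the sum of the vectors already chosen in the current block. Call a coordinate *frozen* if this sum has modulus at least $\sqrt n$ there. The summands are orthogonal and flat, so at most $T$ coordinates are frozen.

Let $V_k$ be the subspace of vectors that vanish on the frozen coordinates and are orthogonal to

- the set $P_k$;
- the vectors $w_i$ with $k-2T\le i<k$;
- the vectors $\nabla\Phi_i\big(\sum_{l=1}^{k-i-1}\psi(l/T)w_{i+l}\big)$ with $k-T\le i<k$.

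Negative indices are ignored. There are at most $n/4+5T\le n/2$ constraints, so $\dim V_k\ge n/2$.

Let $g$ be a standard Gaussian vector in $V_k$. Then $\mathbb Eg_j^2\le1$ and $\mathbb E|g|_i^4\le6n$. By Markov's inequality, each of the events

$$
|g_j|\le2\quad(j\in\mathcal J),\qquad |g|_i\le2n^{1/4}\quad(k-T\le i\le k)
$$

has probability at least $1/2$. There are at most $2n$ of them, so they hold together with probability at least $4^{-n}$. On the other hand,

$$
\mathbb P(\|g\|^2\le n/2500)\le e^{n/2}\,\mathbb Ee^{-1250\|g\|^2}\le(e/50)^{n/2}<4^{-n}.
$$

Some $g\in V_k$ therefore satisfies all the events and has $\|g\|>\sqrt n/50$. Take $w_k=\sqrt n\,g/\|g\|$. This vector is flat, and property i) holds.

*Bounds on $z_k$.* By construction, $|w_{k+l}|_k\le100n^{1/4}$ for $0\le l\le T$. Apply (7) while adding the terms of $z_k$ one at a time. The gradient terms vanish, so

$$
|w_k|_k\le100n^{1/4},\qquad |z_k|_k\le100n^{1/4}\sqrt{3S}. \tag{8}
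$$

Freezing keeps every entry of every partial sum of a block below $\sqrt n+100\le2\sqrt n$ in modulus. A sum of at most $T$ consecutive vectors is a signed sum of at most three such partial sums. Summation by parts, using the monotonicity of $\psi$, gives $\|z_k\|_\infty\le6\sqrt n$.

*Construction of $Q_k$.* Drop the index $k$. We have $w\perp z$ and $\|z\|^2=Sn$. Put

$$
B=(wz^T-zw^T)/n,\qquad r^j=q^j+a(w+z).
$$

The matrix $B$ is skew-symmetric, and its rows have norm at most $100\sqrt{T/n}+6\le7$. Also $B(w+z)=Sw-z$, which gives

$$
(I+B)r^j=q^j+a(1+S)w+Bq^j. \tag{9}
$$

It remains to cancel the $j$th entry of the last term. By (8) and $n\ge400^4$,

$$
|\langle v^j,w+z\rangle|\le100n^{1/4}(1+\sqrt{3S})\le200n^{-1/4}\|w+z\|\le\tfrac12\|w+z\|.
$$

Consequently $\|r^j\|\ge\|q^j\|/2$. Let $E$ be the matrix whose $j$th row is $-[Bq^j]_j\,(r^j)^T/\|r^j\|^2$, or $0$ if $q^j=0$. This row has norm at most

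$$
2\,|[Bv^j]_j|=\frac2n\big|w_j\langle z,v^j\rangle-z_j\langle w,v^j\rangle\big|.
$$

The Cauchy–Schwarz inequality and (8) now bound the Frobenius norm:

$$
\|E\|_F\le\frac4n\,|w|_k|z|_k\le4\cdot10^4\sqrt{3T/n}\le\frac12 .
$$

Thus $Q=I+B+E$ is admissible. Since $[Er^j]_j=-[Bq^j]_j$, identity (9) gives property ii). ∎

### 7.3 Proof of Lemma 4

i) Let $\beta=\sqrt{1+\epsilon}\,\|G^{-1}\|$. Then $\beta\ge1$, because $\det G=1$. With $K^+=GK+\varrho\mathbb B$ we have
$$\operatorname{dist}(s,K)\le\|G^{-1}\|\big(\operatorname{dist}(Gs,K^+)+\varrho\big),$$
and therefore

$$
\operatorname{dist}(Gs,K^+)^2\ge\operatorname{dist}(s,K)^2/\beta^2-\varrho^2/\epsilon .
$$

Changing variables and integrating over level sets gives

$$
W(K^+)\le e^{\varrho^2/(2\epsilon)}\int_0^\infty te^{-t^2/2}\operatorname{vol}(K+\beta t\mathbb B)\,dt .
$$

After a translation we may assume $0\in K$. Then $K+\beta t\mathbb B\subset\beta(K+t\mathbb B)$, so the integral is at most $\beta^dW(K)$.

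ii) We use Grünbaum's inequality for log-concave densities: every halfspace containing the centroid has probability at least $1/e$ (Lovász & Vempala, 2007, Lemma 5.12). The function $f_K$ is log-concave, and $f_{K'}\le f_K$. Let $\Omega=\{s:\langle u,s-\bar s\rangle\ge0\}$. The integral of $f_{K'}$ outside $\Omega$ is then at most $(1-1/e)W(K)$.

For $s\in\Omega$, the nearest point $s'\in K'$ satisfies $\langle u,s-s'\rangle\ge3$. Hence $\|s-3u-s'\|^2\le\|s-s'\|^2-9$, and $f_{K'}(s)\le e^{-9/2}f_{K'}(s-3u)$. Adding the two parts gives

$$
W(K')\le(1-1/e)W(K)+e^{-9/2}W(K'),
$$

which implies the claim. ∎

### 7.4 Proof of Lemma 5

We have $\det A=1$ and $\|A^{-1}\|\le M/(M-1)$. By Lemma 4-i) with $\epsilon=1/M$, the passage from $K_j'$ to $K_{j+1}$ multiplies $W$ by at most $\exp(\frac1{20}+\frac1{40}+\frac1{19})<1.14$. Together with Lemma 4-ii), this gives $W(K_{j+1})\le\frac34W(K_j)$ within an epoch.

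A single point has $W=(2\pi)^{d/2}$, and no nonempty set has less. Apply Lemma 4-i) to a point, with $G=I$ and $\epsilon=\varrho^2/d$. It shows that the initial set has
$$W\le(2\pi)^{d/2}\big(e(1+\varrho^2/d)\big)^{d/2}.$$
The bound on the length follows, since $2\ln(4/3)>1/2$.

For the second claim, let $\bar x=(x+x')/2\in\mathcal C_j$. Its state belongs to the initial set of the epoch. Suppose that $\langle u_i,y_i-\bar x(iH)\rangle\ge3\gamma$ at every stage $i$ of the epoch. By (1), the state of $\bar x$ would then survive every cut, and the epoch could not end. So the inequality fails at some stage $i$. At that stage, the definition of $\mathcal C_{i+1}$ gives

$$
\|x(iH)-x'(iH)\|\le\|y_i-x(iH)\|+\|y_i-x'(iH)\|\le2\Lambda\langle u_i,y_i-\bar x(iH)\rangle<6\Lambda\gamma.\qquad∎
$$

## References

Bastianello, N., Carli, R., & Simonetto, A. (2023). Extrapolation-based prediction-correction methods for time-varying convex optimization. arXiv:2004.11709.

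Chen, Z., Ma, J., Yi, P., & Hong, Y. (2022). Distributed prediction-correction algorithms for time-varying Nash equilibrium tracking. arXiv:2212.07014.

Giannopoulos, A. (1997). On some vector balancing problems. *Studia Mathematica, 122*.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik, 64*.

Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., & Schneider, J. (2021). Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819.

Hadiji, H., Sachs, S., & Guzmán, C. (2024). Tracking solutions of time-varying variational inequalities. arXiv:2406.14059.

Hadwiger, H. (1975). Das Wills'sche Funktional. *Monatshefte für Mathematik, 79*.

Kamijima, T., Marumo, N., & Takeda, A. (2025). A simple yet highly accurate prediction-correction algorithm for time-varying optimization. arXiv:2504.05798.

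Khodadadian, S. (2026). Stochastic tracking of drifting affine fixed points. arXiv:2610.25699.

Levin, A. Yu. (1965). On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady, 6*.

Liu, A., Paes Leme, R., & Schneider, J. (2021). Optimal contextual pricing and extensions. *Proceedings of SODA*.

Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., & Dvinskikh, D. (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms, 30*.

Madden, L., Becker, S., & Dall'Anese, E. (2021). Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400.

Nemirovski, A., Onn, S., & Rothblum, U. G. (2010). Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research, 35*.

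Nemirovski, A., & Yudin, D. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Newman, D. J. (1965). Location of the maximum on unimodal surfaces. *Journal of the ACM, 12*.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. arXiv:1408.1028.

Schweppe, F. C. (1968). Recursive state estimation: Unknown but bounded errors and system inputs. *IEEE Transactions on Automatic Control, 13*.

Simonetto, A., Mokhtari, A., Koppel, A., Leus, G., & Ribeiro, A. (2016). A class of prediction-correction methods for time-varying convex optimization. arXiv:1509.05196.

Van Scoy, B., & Bianchin, G. (2025). Temporal variabilities limit convergence rates in gradient-based online optimization. arXiv:2510.12512.
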